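\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{ex}{Example}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Lh}{\widehat{\mathcal{L}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{The Exact Number of Monitors Against Intermittent Zero-Dynamics Attacks Combined with Signed Undirected Topology Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mao et al.\ showed that a second-order consensus network can detect an intermittent zero-dynamics attack (ZDA) with one monitored agent, and a ZDA assisted by a topology attack on the links between monitored agents with two. This paper determines the cost of defending against an attacker who injects signals intermittently and can also give any links new piecewise constant, symmetric weights of either sign. Measurements are exact. We call a defense secure if, for almost every initial state, no undetected attack keeps the agents from approaching consensus over the times at which injection is paused. For $n\ge7$ agents, the least number of monitored agents in a secure defense is $\lceil(\sqrt{8n-7}-1)/2\rceil\approx\sqrt{2n}$, although one suffices against either capability alone. Below this number, every topology-switching strategy admits an undetectable attack whose arbitrarily short ZDA bursts leave an arbitrarily large disagreement between them. The bound is attained by generic weights on every graph with a Hamiltonian path. On complete graphs with nearly equal weights, the same number is optimal even if the attacker must keep all weights positive.
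\end{abstract}

\section{Introduction}
\IEEEPARstart{V}{ehicle} formations, microgrids and sensor networks are often supervised through a few of their agents. The operator sees these agents settle and concludes that the others have settled too. A zero-dynamics attack (ZDA) exploits this inference: it moves the state along directions that do not reach the monitored outputs~\cite{F13}.

For a fixed network, conditions for detecting such attacks limit the number of misbehaving agents in terms of the connectivity or the sensors~\cite{F13,SH11}. Teixeira et al.~\cite{T12} revealed ZDA by modifying the dynamics, and Mao, Akyol and Zhang~\cite{MAZ} did so by switching the topology. Mao, Jafarnejadsani, Zhao, Akyol and Hovakimyan~\cite{source} then considered two responses of an informed attacker. The \emph{intermittent} ZDA pauses until the new topology has been inferred. The \emph{cooperative} ZDA corrupts the topology so that its signal remains feasible. They found that one and two monitored agents, respectively, are enough, however large the network is and however many agents misbehave.

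The two responses are analyzed separately in~\cite{source}, and the corrupted links are confined to those between monitored agents. The reason given for the confinement is that the other agents' states are unobservable to the attacker. Under the defense of~\cite{source}, however, only a motion common to all agents is unobservable, and the forces on the links do not depend on it. We therefore ask how far these results extend: \emph{how many agents must be monitored if the attacker uses both capabilities, on any links?}

Work on topology changes does not answer this question. Discernibility theory~\cite{BT15,FV26} compares the nominal network with a given modified one. Identifiability results assume a known graph together with known inputs or a known initial state~\cite{vW18,MW26}, or they assume normalized eigenvector data and a structural condition on all candidate graphs~\cite{BILL}. After a burst of injection, our defender knows neither the graph nor the state. A free response at one node still reveals Laplacian eigenvalues~\cite{MH17}, but it does not reveal how large the motion is elsewhere.

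Our contributions are as follows. They concern exact measurements, almost every initial state, and corrupted weights that are symmetric and piecewise constant. The weights may have either sign unless stated otherwise.
\begin{itemize}
\item One monitored agent protects consensus during the pauses of injection against either capability alone (Proposition~\ref{prop:one}).
\item If $n\ge7$ and $m$ agents are monitored with $m(m+1)/2<n-1$, the combination defeats \emph{every} switching strategy (Theorem~\ref{thm:attack}). The attack falsifies no data, and it changes the Laplacian by a relative amount $O(m^2/n)$ in spectral norm. On complete graphs with nearly equal weights it keeps all weights positive (Corollary~\ref{cor:pos}).
\item A rank condition on the topologies forces the true disagreement to equal the nominal one in every pause of an undetected attack. For topologies with distinct eigenvalues and $n-m\ge5$, the condition is also necessary (Theorem~\ref{thm:detect}).
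\item Generic weights on any graph with a Hamiltonian path meet the condition with the least $m$ such that $m(m+1)/2\ge n-1$. Connected graphs of bounded degree need $\Theta(\sqrt n)$ monitored agents, while a star needs $\Theta(n)$ (Theorems~\ref{thm:design} and~\ref{thm:main}).
\end{itemize}

Several ingredients come from other fields. Mode shapes measured without a known input have unknown scale, and knowledge of the mass matrix has been used to recover that scale in structural dynamics~\cite{BG02}. The algebra behind our rank condition is that of scalable frames. Cahill and Chen~\cite{CC13} showed that a frame with independent outer products has at most one scaling, and that up to $m(m+1)/2$ generic vectors in $\mathbb{R}^m$ have independent outer products. The eigenvectors of a sparse graph are far from generic vectors, as the star shows, so Theorem~\ref{thm:design} needs a separate argument. Its induction is in the spirit of the Horace method for interpolation~\cite{H85}.

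Sections II and III give the preliminaries and the problem. Section IV constructs the attack, and Section V gives the detectability condition. Section VI designs the defense and determines the number of monitored agents. Section VII contains examples and a comparison, and Section VIII concludes.

\section{Preliminaries}
\subsection{Notation}
The agents form the set $\mathbb{V}=\{1,\dots,n\}$. We write $\one$ for the all-ones vector, $e_i$ for the $i$th unit vector, and $\Pi\triangleq I-\one\one^\top/n$. Norms are Euclidean or spectral. The orthogonal projector onto a subspace $\Sc$ is $P_{\Sc}$. ``Almost every'' refers to Lebesgue measure.

A \emph{topology} is an undirected graph with nonnegative weights, identified with its Laplacian $\Lc$. Its eigenvalues are $0=\lambda_1\le\dots\le\lambda_n$, with orthonormal eigenvectors $q_1=\one/\sqrt n,q_2,\dots,q_n$. The $i$th entry of $q_j$ is $q_j(i)$. A \emph{signed Laplacian} is a real symmetric matrix $\Lh$ with $\Lh\one=0$. Its link weights are $-[\Lh]_{ij}$, $i\ne j$.

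The set of monitored agents is $\mathbb{M}$, with $m\triangleq|\mathbb{M}|\ge1$. The matrix $C\in\mathbb{R}^{m\times n}$ has rows $e_i^\top$, $i\in\mathbb{M}$, and $c_j\triangleq Cq_j$.

\subsection{Control Protocol}
The attack-free system is that of~\cite{source}:
\begin{equation}\label{eq:nom}
\dot x=v,\qquad \dot v=-v-\Lc_{\sigma(t)}x,\qquad y=Cv .
\end{equation}
The signal $\sigma$ runs periodically through finitely many topologies and is constant on each dwell interval $[t_k,t_{k+1})$. Velocity outputs leave a common translation unobservable, so the privacy requirement of~\cite{source} is met.

\subsection{Definitions}
The \emph{disagreement} of a state $z=(x,v)$ is
\[
\rho(z)\triangleq\|\Pi x\|^2+\|v\|^2 .
\]
The system achieves \emph{consensus} if $\rho(z(t))\to0$ from every initial state.

\begin{definition}\label{def:zda}
A \emph{ZDA signal} for a signed Laplacian $\Lh$ is an input $g(t)=\re(g_0e^{\eta t})$ such that
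\[
g_0=\big((\eta^2+\eta)I+\Lh\big)u,\qquad Cu=0,
\]
for some $\eta\in\mathbb{C}$ and $u\in\mathbb{C}^n$.
\end{definition}

This is the real part of a ZDA in the sense of~\cite[Def.~2]{source}, with state direction $(u,\eta u)$ and no sensor term. We allow $u=0$ for convenience.

\section{Problem Formulation}
\subsection{System Description}
Under attack, the system becomes
\begin{equation}\label{eq:att}
\dot{\breve x}=\breve v,\quad
\dot{\breve v}=-\breve v-\Lh(t)\breve x+g(t),\quad
\breve y=C\breve v+b(t).
\end{equation}

\begin{asm}\label{asm:att}
The attacker chooses
\begin{enumerate}
\item a piecewise continuous input $g$ and a sensor bias $b$;
\item the initial state $\breve z(t_0)$, which may differ from the value $z(t_0)$ known to the defender;
\item a piecewise constant signed Laplacian $\Lh(t)$, with finitely many jumps on bounded intervals.
\end{enumerate}
\end{asm}

\begin{asm}
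The defender chooses the topologies, the dwell times and $\mathbb{M}$, and reads $\breve y$ exactly. It knows none of the attacker's choices.
\end{asm}

We call these choices a \emph{combined attack} and a \emph{defense}. As in~\cite{source}, an attack is \emph{stealthy} if $\breve y(t)=y(t)$ for all $t\ge t_0$. A \emph{pause} is an open interval on which $g=0$ and $b$ is constant. The constant covers the held sensor value of the intermittent ZDA. The topology may remain corrupted during a pause.

\begin{definition}\label{def:secure}
A defense is \emph{secure} against a class of attacks if \eqref{eq:nom} achieves consensus and, for almost every $z(t_0)$, each stealthy attack in the class satisfies $\rho(\breve z(t))\to0$ as $t\to\infty$ within its pauses. Unless specified, the class is that of all combined attacks.
\end{definition}

\begin{rem}
If $m<n$, nothing can be guaranteed outside the pauses. For any smooth $w$ with $Cw=0$, the input $g=\ddot w+\dot w+\Lc_{\sigma(t)}w$ stealthily adds $w$ to the positions. Definition~\ref{def:secure} thus asks whether damage can outlast the injection. It does not require harmless attacks to be detected, so our lower bound also applies to defenses that detect every attack.
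\end{rem}

\begin{rem}
The topology attacker of Assumption~\ref{asm:att} is stronger than that of~\cite{source}. It can reach all links, act between the defender's switching times, and make weights negative. A negative weight corresponds to reversing the sign of the relative measurement on a link, and is a familiar perturbation in robust consensus~\cite{ZB17}.
\end{rem}

\subsection{The Two Capabilities in Isolation}
Varying the weights can by itself prevent second-order consensus~\cite{BST20}. Nevertheless, neither capability alone requires more than one monitored agent.

\begin{prop}\label{prop:one}
Let every topology be the path $1,2,\dots,n$ with weights in $(0,1/4)$, and let $\mathbb{M}=\{1\}$. This defense is secure against the attacks with $\Lh(t)\equiv\Lc_{\sigma(t)}$. It is also secure against the attacks with $g\equiv0$ and constant $b$.
\end{prop}
\begin{IEEEproof}
See Appendix B.
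\end{IEEEproof}

\section{Stealthy Attack Model}
Mode $j$ enters the output as the product of its amplitude and the vector $c_j$. The attacker can thus conceal a larger amplitude by installing a topology in which $c_j$ is shorter. The obstacle is orthonormality: the eigenvectors of every signed Laplacian, with $q_1=\one/\sqrt n$, satisfy
\begin{equation}\label{eq:sum}
\sum_{j=2}^n c_jc_j^\top=C\Pi C^\top .
\end{equation}
Shortening one $c_j$ must be offset by rescaling others.

\begin{definition}
A \emph{mask} for $\Lc$ is a symmetric matrix $H\neq0$ with
\[
H\Lc=\Lc H,\qquad H\one=0,\qquad CHC^\top=0 .
\]
\end{definition}

\begin{lem}\label{lem:mask}
If $d\triangleq m(m+1)/2\le n-2$, then every topology has a mask with range in $\operatorname{span}\{q_i,\dots,q_{i+d}\}$, for some $i\ge2$ with
\begin{equation}\label{eq:width}
\lambda_{i+d}-\lambda_i\le\frac{m(m+1)}{n-1}(\lambda_n-\lambda_2).
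\end{equation}
\end{lem}
\begin{IEEEproof}
Let $p=\lfloor(n-2)/d\rfloor\ge1$. Then $n-1\le(p+1)d\le2pd$. The $p$ differences $\lambda_{i+d}-\lambda_i$ with $i=2,2+d,\dots,2+(p-1)d$ sum to at most $\lambda_n-\lambda_2$, so one of them satisfies \eqref{eq:width}. Symmetric $m\times m$ matrices form a space of dimension $d$. Hence there is a nontrivial relation $\sum_{j=i}^{i+d}h_jc_jc_j^\top=0$. Take $H=\sum_{j=i}^{i+d}h_jq_jq_j^\top$.
\end{IEEEproof}

A mask yields large motions that look nominal. The attacker must still reach such a motion from the true state, and leave it before the defender switches. The next theorem does each with two consecutive ZDA signals.

\begin{thm}\label{thm:attack}
Consider any defense with $n-m\ge5$. Let $\mathbb{J}$ be the set of $k$ for which $\Lc_{\sigma(t_k)}$ has a mask. For each $k\in\mathbb{J}$, fix any level $\Gamma_k>0$ and any times
\[
t_k<\xi_k<\zeta_k<\xi_k'<\zeta_k'<t_{k+1}.
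\]
For almost every $z(t_0)$ there is a combined attack with $\breve z(t_0)=z(t_0)$ and $b\equiv0$ such that:
\begin{enumerate}
\item $C\breve x(t)=Cx(t)$ and $C\breve v(t)=Cv(t)$ for all $t\ge t_0$;
\item $g=0$ outside the windows $[\xi_k,\zeta_k)$ and $[\xi'_k,\zeta'_k)$, and on each half of each window $\Lh$ is constant and $g$ is a ZDA signal for $\Lh$;
\item on each pause $(\zeta_k,\xi_k')$, $\Lh$ is constant and $\rho(\breve z(t))\ge\Gamma_k$;
\item $\Lh(t)=\Lc_{\sigma(t)}$ and $\breve z(t)=z(t)$ outside $\bigcup_{k\in\mathbb{J}}[\xi_k,\zeta_k')$.
\end{enumerate}
If $m(m+1)/2\le n-2$, then $\mathbb{J}$ contains every $k$, and the attack can be chosen so that, at all times,
\begin{equation}\label{eq:small}
\|\Lh(t)-\Lc_{\sigma(t)}\|\le\frac{m(m+1)}{n-2}\,(\lambda_n-\lambda_2),
\end{equation}
where the eigenvalues are those of $\Lc_{\sigma(t)}$.
\end{thm}
\begin{IEEEproof}
See Appendix C.
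\end{IEEEproof}

When $n\ge7$ and $m(m+1)/2\le n-2$, the condition $n-m\ge5$ is automatic. This is clear for $m\le2$, and for $m\ge3$ we have $n-m\ge m(m-1)/2+2\ge5$.

\begin{cor}\label{cor:pos}
Let $n\ge7$ and $m(m+1)/2\le n-2$. Suppose that each topology is a complete graph whose largest weight is at most $1+1/(2m(m+1))$ times its smallest. Then the attack of Theorem~\ref{thm:attack} can keep all weights positive.
\end{cor}
\begin{IEEEproof}
If the weights lie in $[a,(1+\theta)a]$, then $an\Pi\preceq\Lc\preceq(1+\theta)an\Pi$, so $\lambda_n-\lambda_2\le\theta an$. For $\theta=1/(2m(m+1))$, the bound \eqref{eq:small} shows that no weight changes by more than $an/(2(n-2))<a$.
\end{IEEEproof}

The corollary covers topologies that meet the conditions of~\cite{source}, namely distinct eigenvalues and eigenvectors $q_2,\dots,q_n$ with nonzero, distinct entries on $\mathbb{M}$. An example is $n\Pi+\varepsilon\sum_{j\ge2}j\,q_jq_j^\top$, with any orthonormal basis of this kind and small $\varepsilon>0$.

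\begin{rem}
By property 1), monitoring positions as well would not help, and neither would any other detector driven by the monitored states. On $[t_k,t_{k+1})$ the construction uses only the active topology, the switching times, and $\Pi x$ and $\Pi v$ at time $\xi_k$. Under the defense of~\cite{source}, the outputs on $(t_k,\xi_k)$ determine these two vectors, because the eigenvalues are distinct and every $c_j$ is nonzero. The attacker may use this initial interval to infer the topology, and it needs no knowledge of the next one.
\end{rem}

\begin{rem}
The windows may be arbitrarily short. As in~\cite{source}, there is no limit on the size of the signals or on the number of misbehaving agents, and the attack uses this freedom.
\end{rem}

\section{Detectability of Stealthy Attacks}
We now show that excluding masks is enough for a defense whose topologies have distinct eigenvalues.

\begin{center}
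\fbox{\begin{minipage}{0.93\columnwidth}
\centerline{\textbf{Defense Strategy Against Combined Attacks}}
\smallskip
Choose $\mathbb{M}$ and each topology $\Lc$ so that
\begin{equation}\label{eq:cal}
C\Lc C^\top,\ C\Lc^2C^\top,\ \dots,\ C\Lc^{n-1}C^\top
\end{equation}
are linearly independent.
\end{minipage}}
\end{center}
We call such a topology \emph{calibrated} by $\mathbb{M}$.

\begin{lem}\label{lem:cal}
The following are equivalent:
\begin{enumerate}
\item $\Lc$ is calibrated;
\item $\Lc$ has distinct eigenvalues, and $c_2c_2^\top,\dots,c_nc_n^\top$ are linearly independent;
\item $\Lc$ has distinct eigenvalues and no mask.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
We have $C\Lc^pC^\top=\sum_{j\ge2}\lambda_j^pc_jc_j^\top$ for $1\le p\le n-1$. The square matrix $[\lambda_j^p]$ is nonsingular exactly when $\lambda_2,\dots,\lambda_n$ are distinct and nonzero. So 1) and 2) are equivalent. For distinct eigenvalues, the symmetric matrices that commute with $\Lc$ and annihilate $\one$ are the sums $\sum_{j\ge2}h_jq_jq_j^\top$. So 2) and 3) are equivalent.
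\end{IEEEproof}

\begin{thm}\label{thm:detect}
Consider the systems \eqref{eq:nom} and \eqref{eq:att}.
\begin{enumerate}
\item If every topology is calibrated, then for almost every $z(t_0)$, every stealthy combined attack satisfies
\begin{equation}\label{eq:iso}
\|\Pi\breve x(t)\|=\|\Pi x(t)\|,\qquad\|\breve v(t)\|=\|v(t)\|
\end{equation}
throughout each of its pauses.
\item Suppose that $n-m\ge5$, that every topology has distinct eigenvalues, and that \eqref{eq:nom} achieves consensus. Then the defense is secure if and only if every topology is calibrated.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

The proof of \eqref{eq:iso} uses only the outputs during the pause in question. An attack that has changed the disagreement is therefore exposed as soon as it pauses, whatever it did before.

\section{Monitor Placement Algorithm}
Condition \eqref{eq:cal} requires $m(m+1)/2\ge n-1$. We now attain this count on sparse graphs. The idea is that the $k$th monitored agent adds $k$ entries to a symmetric matrix, so it should account for $k$ more agents.

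\begin{definition}
An ordered partition $\mathbb{B}_1,\dots,\mathbb{B}_m$ of the vertices of a graph $\mathrm{G}$ into nonempty blocks is \emph{admissible} if $|\mathbb{B}_1|\le2$, $|\mathbb{B}_k|\le k$ for $k\ge2$, and each of the sets $\mathbb{B}_k$ and $\mathbb{B}_1\cup\dots\cup\mathbb{B}_k$ induces a connected subgraph.
\end{definition}

\begin{algorithm}[t]
\caption{Monitor Placement and Weight Design}
\KwIn{A graph $\mathrm{G}$ with an admissible partition $\mathbb{B}_1,\dots,\mathbb{B}_m$.}
Choose any $o_1\in\mathbb{B}_1$\;
For $k=2,\dots,m$, choose $o_k\in\mathbb{B}_k$ with a neighbor in an earlier block\;
Set $\mathbb{M}\leftarrow\{o_1,\dots,o_m\}$\;
For each topology, draw the weights of the links of $\mathrm{G}$ independently and uniformly from $(0,1/n)$\;
Switch periodically with any dwell times, and report an attack when $\breve y\ne y$.
\end{algorithm}

A property holds for \emph{generic} weights if it holds for all positive weights outside the zero set of a nonzero polynomial.

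\begin{thm}\label{thm:design}
For generic weights on $\mathrm{G}$, the Laplacian is calibrated by the set $\mathbb{M}$ of Algorithm~1. With probability one, the algorithm gives a secure defense.
\end{thm}
\begin{IEEEproof}
See Appendix E.
\end{IEEEproof}

\begin{rem}
Calibration is unaffected by scaling the weights. The bound $1/n$ in Step~4 serves only to give consensus for all dwell times. It can be dropped whenever the dwell times are chosen to achieve consensus.
\end{rem}

Let $m^*(n)$ be the least $m$ with $m(m+1)/2\ge n-1$, that is,
\[
m^*(n)=\left\lceil\frac{\sqrt{8n-7}-1}{2}\right\rceil .
\]
A defense \emph{on} $\mathrm{G}$ is one whose topologies are weightings of $\mathrm{G}$.

\begin{thm}\label{thm:main}
Let $n\ge7$, and consider the combined attacks of Assumption~\ref{asm:att}.
\begin{enumerate}
\item No defense with $m<m^*(n)$ is secure.
\item Every graph with a Hamiltonian path carries a secure defense with $m=m^*(n)$.
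\item Every graph with a spanning tree of maximum degree $\Delta$ carries a secure defense with $m\le5\sqrt{\Delta n}$. Every secure defense on a star has $m\ge(n-2)/2$.
\item Among defenses on the complete graph in which the weights of each topology agree within a factor $1+1/(4n)$, the least $m$ that is secure against combined attacks with \emph{positive} weights is also $m^*(n)$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
See Appendix F.
\end{IEEEproof}

\section{Examples}
\subsection{Calibrated Networks}
\begin{ex}
Take the path on four agents with unit weights and $\mathbb{M}=\{1,3\}$. The entries $([\Lc^p]_{11},[\Lc^p]_{13},[\Lc^p]_{33})$ for $p=1,2,3$ are $(1,0,2)$, $(2,1,6)$ and $(5,5,19)$. Their determinant is $-1$, so the path is calibrated.
\end{ex}

\begin{ex}
The simulations of~\cite{source} use $16$ agents, of which one or three are monitored. Since $m^*(16)=5$, no choice of topologies makes these sets secure against the attacks of Assumption~\ref{asm:att}. On the path $1,\dots,16$, consecutive blocks of sizes $2,2,3,4,5$ give the optimal set $\mathbb{M}=\{1,3,5,8,12\}$. A $10\times10$ grid has a Hamiltonian path, so it needs exactly $m^*(100)=14$ monitored agents.
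\end{ex}

\subsection{Comparison with Existing Works}
Table~\ref{tab} compares the numbers of monitored agents. The first two rows concern detection of the attack classes of~\cite{source}. The others concern security in the sense of Definition~\ref{def:secure}. Our attack lies outside the hypotheses of~\cite{source}. It shows that no improvement of the topologies, the switching times or the observer extends a constant number of monitored agents to the combined attack.

\begin{table}[t]
\caption{Numbers of Monitored Agents}\label{tab}
\centering
\begin{tabular}{p{1.4cm}p{4.1cm}p{1.9cm}}
\toprule
Reference & Attack & Number\\
\midrule
\cite{source} & intermittent ZDA & $1$ suffices\\
\cite{source} & cooperative ZDA, links within $\mathbb{M}$ & $2$ suffice\\
Prop.~\ref{prop:one} & injection only & exactly $1$\\
Prop.~\ref{prop:one} & signed topology attack only & exactly $1$\\
Thm.~\ref{thm:main} & both combined, $n\ge7$ & exactly $m^*(n)$\\
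\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
Intermittent injection and signed undirected topology attacks can each be contained with one monitored agent. For $n\ge7$ and almost every initial state, containing both takes exactly $m^*(n)\approx\sqrt{2n}$. The injection enlarges a mode, the corrupted topology hides it, and the defender can rule this out only if the $m(m+1)/2$ equations \eqref{eq:sum} fix the scales of all $n-1$ modes.

The lower bound is not claimed for attackers who must keep the weights of a sparse topology nonnegative. The defense relies on exact measurements and on symmetric, piecewise constant corrupted weights. The number of monitored agents needed under measurement noise or bounded attack signals remains to be determined.

\appendices
\section*{Appendix A: Auxiliary Lemmas}
\begin{lem}\label{lem:lyap}
Let $\Lh(t)$ be a piecewise constant signed Laplacian whose eigenvalues on $\one^\perp$ lie in $[a,1-a]$ for a fixed $a>0$. Then $\dot x=v$, $\dot v=-v-\Lh(t)x$ achieves consensus.
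\end{lem}
\begin{IEEEproof}
For $V=\|\Pi(x+v)\|^2+\|v\|^2$, we have
\[
\tfrac12\dot V=-(x+v)^\top\Lh(x+v)-v^\top(I-\Lh)v\le-aV .
\]
Hence $V\to0$, and so $\rho\to0$.
\end{IEEEproof}

Call $z(t_0)$ \emph{exciting} if, for every $k$ and $j\ge2$, the eigenvector $q_j$ of $\Lc_{\sigma(t_k)}$ satisfies $(q_j^\top x(t_k),q_j^\top v(t_k))\ne(0,0)$. The map $z(t_0)\mapsto z(t_k)$ is linear and invertible. The other initial states therefore lie in countably many proper subspaces, and almost every $z(t_0)$ is exciting.

\begin{lem}\label{lem:match}
Let $z(t_0)$ be exciting. Consider an open subinterval of a pause, within one dwell interval, on which $\Lh$ is constant and $\breve y=y$. Suppose that the active topology has distinct eigenvalues and that $c_j\neq0$ for all $j\ge2$. Then $\one^\top\breve v=\one^\top v$ on this subinterval. Moreover, there are an orthonormal basis $\hat q_2,\dots,\hat q_n$ of $\one^\perp$ and constants $s_j\ne0$ such that
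\begin{equation}\label{eq:match}
\Lh\hat q_j=\lambda_j\hat q_j,\quad C\hat q_j=s_jc_j,\quad
s_j\,\hat q_j^\top\breve x(t)=q_j^\top x(t).
\end{equation}
\end{lem}
\begin{IEEEproof}
Take an orthonormal eigenbasis $\hat q_1=q_1,\hat q_2,\dots,\hat q_n$ of $\Lh$, with eigenvalues $\hat\lambda_j$. Put $\alpha_j=q_j^\top x$ and $\hat\alpha_j=\hat q_j^\top\breve x$. Equality of the outputs reads
\begin{equation}\label{eq:modes}
b+\sum_{j=1}^n\dot{\hat\alpha}_j\,C\hat q_j=\sum_{j=1}^n\dot\alpha_j\,c_j .
\end{equation}
The operator $\mathrm{d}^2/\mathrm{d}t^2+\mathrm{d}/\mathrm{d}t$ multiplies $b$, $\dot{\hat\alpha}_j$ and $\dot\alpha_j$ by $0$, $-\hat\lambda_j$ and $-\lambda_j$, respectively. Its eigenspaces are independent, so \eqref{eq:modes} holds separately for each eigenvalue.

For $j\ge2$ we have $\lambda_j\alpha_j=-\ddot\alpha_j-\dot\alpha_j$ and $\alpha_j\not\equiv0$. Hence $\dot\alpha_jc_j\not\equiv0$, and $\lambda_j$ occurs among $\hat\lambda_2,\dots,\hat\lambda_n$. These $n-1$ values $\lambda_j$ are distinct, so after reordering $\hat\lambda_j=\lambda_j$ and $\dot{\hat\alpha}_jC\hat q_j=\dot\alpha_jc_j$. Evaluating at a time with $\dot\alpha_j\ne0$ gives $C\hat q_j=s_jc_j$ with $s_j\ne0$. Then $s_j\dot{\hat\alpha}_j=\dot\alpha_j$, and the differential equation gives $s_j\hat\alpha_j=\alpha_j$.

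For the eigenvalue zero, $b=(\dot\alpha_1-\dot{\hat\alpha}_1)c_1$. The right side is a multiple of $e^{-t}$ and the left side is constant, so both vanish.
\end{IEEEproof}

\begin{lem}\label{lem:gram}
Let the matrices $X_\kappa$ and $Y_\kappa$ satisfy $X_\kappa^\top X_\kappa=Y_\kappa^\top Y_\kappa$ and converge, as $\kappa\to0$, to the same matrix of full column rank. Then for small $\kappa$ there are orthogonal matrices $R_\kappa\to I$ with $R_\kappa X_\kappa=Y_\kappa$.
\end{lem}
\begin{IEEEproof}
Let the columns of $W$ complete those of the limit to a basis. Take QR factorizations of $[X_\kappa\ W]$ and $[Y_\kappa\ W]$ with positive diagonals. By continuity, their orthogonal factors $Q_\kappa$ and $Q'_\kappa$ have the same limit. The leading triangular blocks coincide, since both are the Cholesky factor of $X_\kappa^\top X_\kappa$. Take $R_\kappa=Q'_\kappa Q_\kappa^\top$.
\end{IEEEproof}

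\begin{lem}\label{lem:link}
Let $\Lc$ and $\Lc'$ be connected topologies on disjoint vertex sets, with orthonormal eigenpairs $(\lambda_j,q_j)$ and $(\mu_l,p_l)$. Form $\Lc_\varepsilon$ by joining a vertex $a$ of the first to a vertex $o$ of the second with weight $\varepsilon$. For a vertex $i$ of the first, define the polynomials
\[
\chi(\mu)=\det(\mu I-\Lc),\quad
\phi_i(\mu)=\sum_jq_j(i)q_j(a)\frac{\chi(\mu)}{\mu-\lambda_j}.
\]
Then $\phi_i(0)\ne0$. For every polynomial $f$, the function $\varepsilon^{-1}[f(\Lc_\varepsilon)]_{io}$ is a polynomial in $\varepsilon$. If $f=\chi w$ for a polynomial $w$, its value at $\varepsilon=0$ is
\begin{equation}\label{eq:link}
-\sum_lw(\mu_l)\,p_l(o)^2\,\phi_i(\mu_l).
\end{equation}
\end{lem}
\begin{IEEEproof}
Zero is a simple root of $\chi$, so $\phi_i(0)=q_1(i)q_1(a)\chi'(0)\ne0$. Next,
\[
\Lc_\varepsilon=(\Lc\oplus\Lc')+\varepsilon(e_a-e_o)(e_a-e_o)^\top .
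\]
The entry $[\Lc_\varepsilon^r]_{io}$ has no constant term, and its coefficient of $\varepsilon$ is $-\sum_{h=0}^{r-1}[\Lc^h]_{ia}[(\Lc')^{r-1-h}]_{oo}$. By linearity, the coefficient of $\varepsilon$ in $[f(\Lc_\varepsilon)]_{io}$ is
\[
-\sum_{j,l}f[\lambda_j,\mu_l]\,q_j(i)q_j(a)\,p_l(o)^2 ,
\]
where $f[\lambda,\mu]$ is the polynomial $(f(\mu)-f(\lambda))/(\mu-\lambda)$. For $f=\chi w$ we have $f[\lambda_j,\mu]=w(\mu)\chi(\mu)/(\mu-\lambda_j)$, which gives \eqref{eq:link}.
\end{IEEEproof}

We repeatedly use the following fact. If the matrix of a linear map is polynomial in some parameters and the map is injective at one real parameter value, then some maximal minor is a nonzero polynomial. The map is then injective generically. In particular, a weighting that proves a generic statement may give weight zero to some links.

Call a vertex $a$ of a topology on $\nu$ vertices \emph{cyclic} if $f(\Lc)e_a\ne0$ for every nonzero polynomial $f$ of degree less than $\nu$. Equivalently, the eigenvalues are distinct and $q_j(a)\neq0$ for all $j$. The next lemma is the known generic controllability of consensus networks, cf.~\cite{GR13}. We include a short proof.

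\begin{lem}\label{lem:cyc}
For generic weights on a connected graph, every vertex is cyclic.
\end{lem}
\begin{IEEEproof}
Fix a vertex $i$ and grow a spanning tree from it, one leaf at a time. Suppose that $i$ is cyclic for the current tree $\Lc$ on $\nu$ vertices, and attach a leaf $o$ with weight $\varepsilon$. Map each $f$ of degree at most $\nu$ to $f(\Lc_\varepsilon)e_i$, with entry $o$ divided by $\varepsilon$. By Lemma~\ref{lem:link}, this map is polynomial in $\varepsilon$. If $f$ is in its kernel at $\varepsilon=0$, then $f(\Lc)e_i=0$, so $f=\chi w$ with $w$ constant. By \eqref{eq:link}, $w\phi_i(0)=0$, and so $f=0$. The map is thus injective for small $\varepsilon>0$, and $i$ remains cyclic.
\end{IEEEproof}

\section*{Appendix B: Proof of Proposition~\ref{prop:one}}
On a path with positive weights, the equation $\Lc q=\lambda q$ determines $q$ from $q(1)$. So the eigenvalues are distinct and every $c_j$ is nonzero. Also $\lambda_n<1$, by Gershgorin's theorem. There are finitely many topologies, so Lemma~\ref{lem:lyap} gives consensus for \eqref{eq:nom}.

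Let $z(t_0)$ be exciting and let the attack be stealthy. If $\Lh(t)\equiv\Lc_{\sigma(t)}$, then $\hat q_j=\pm q_j$ in Lemma~\ref{lem:match}. Hence $s_j=\pm1$, and $\rho(\breve z)=\rho(z)$ in every pause. If $g\equiv0$ and $b$ is constant, then $(t_0,\infty)$ is a pause. By Lemma~\ref{lem:match}, $\Lh(t)$ has the spectrum of $\Lc_{\sigma(t)}$ between jumps, and Lemma~\ref{lem:lyap} gives $\rho(\breve z)\to0$.

\section*{Appendix C: Proof of Theorem~\ref{thm:attack}}
Fix $k\in\mathbb{J}$, write $\Lc=\Lc_{\sigma(t_k)}$, and define
\[
\Vc\triangleq\operatorname{span}\big(\{\one\}\cup\{e_i:i\in\mathbb{M}\}\big),\qquad
\Nc\triangleq\Vc^\perp .
\]
Then $\dim\Nc=n-m-1\ge4$. Orthogonal maps of $\Nc$ are extended by the identity on $\Vc$.

A \emph{decoy} is a pair $(\Lh,\hat x)$, consisting of a signed Laplacian and a solution of $\ddot{\hat x}+\dot{\hat x}+\Lh\hat x=0$, such that $\hat x(t)-x(t)\in\Nc$ on $[t_k,t_{k+1}]$. Its \emph{hidden state} is the two-column matrix $P_{\Nc}[\hat x(t)\ \ \dot{\hat x}(t)]$. The nominal pair $(\Lc,x)$ is a decoy. If $(\Lh,\hat x)$ is a decoy and $R$ is an orthogonal map of $\Nc$, then $(R\Lh R^\top,R\hat x)$ is also a decoy.

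\subsection{Decoys with Large Disagreement}
Let $H$ be a mask, and let $\Sc\subseteq\one^\perp$ be an $\Lc$-invariant subspace that contains its range. If $m(m+1)/2\le n-2$, take the mask and the span from Lemma~\ref{lem:mask}. Otherwise take $\Sc=\one^\perp$. Multiply $H$ by a nonzero real number so that its largest eigenvalue is $1$. Since $H$ commutes with $\Lc$, there is a unit eigenvector $q\perp\one$ of $\Lc$ with $Hq=q$.

For an integer $r\ge1$, put
\[
F=I-(1-1/r)H .
\]
This matrix is positive definite, commutes with $\Lc$, is the identity on $\Sc^\perp$, and satisfies $Fq=q/r$. The mask conditions give $u^\top Hu'=0$ for all $u,u'\in\Vc$. Since $H=P_{\Sc}HP_{\Sc}$, it follows that $F^{1/2}$ maps $P_{\Sc}\Vc$ isometrically into $\Sc$. Extend the inverse of this isometry to an orthogonal map $U$ of $\Sc$, and let $U$ be the identity on $\Sc^\perp$. Then
\[
U\one=\one,\qquad UF^{1/2}u=u\quad\text{for all }u\in\Vc .
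\]

Set $T_r=UF^{-1/2}$. For $u\in\Vc$ we get $T_r^\top u=F^{-1/2}U^\top u=u$, so the range of $T_r-I$ lies in $\Nc$. Also $T_r\Lc T_r^{-1}=U\Lc U^\top$ is a signed Laplacian. Hence $(U\Lc U^\top,T_rx)$ is a decoy. Since $\Pi$ commutes with $U$ and $F$, its disagreement is
\begin{equation}\label{eq:large}
x^\top\Pi F^{-1}\Pi x+v^\top F^{-1}v\ge r\big((q^\top x)^2+(q^\top v)^2\big).
\end{equation}
An orthogonal map of $\Nc$ does not change this value.

When Lemma~\ref{lem:mask} is used, $\Lc$ and $U\Lc U^\top$ agree on $\Sc^\perp$. On $\Sc$, both have spectrum in $[\lambda_i,\lambda_{i+d}]$. Therefore
\begin{equation}\label{eq:close}
\|U\Lc U^\top-\Lc\|\le\frac{m(m+1)}{n-1}(\lambda_n-\lambda_2).
\end{equation}

\subsection{Passing from One Decoy to Another}
\begin{lem}\label{lem:hand}
Let $(\Lh_1,\hat x_1)$ and $(\Lh_2,\hat x_2)$ be decoys, and let $t_k\le\xi<\zeta\le t_{k+1}$. Let $A$ be the hidden state of the first at $\xi$, and $B$ that of the second at $\zeta$. Suppose that $[A\ B]$ has rank four. Then an attack on $[\xi,\zeta]$ steers \eqref{eq:att} from the state of the first decoy at $\xi$ to that of the second at $\zeta$, with $\breve x-x\in\Nc$ throughout. On the $i$th half of the interval, the corrupted topology is $R_i\Lh_iR_i^\top$ and the input is a ZDA signal for it. The orthogonal maps $R_1,R_2$ of $\Nc$ can be taken arbitrarily close to $I$.
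\end{lem}
\begin{IEEEproof}
Let $\tau=(\zeta-\xi)/2$. Let $A'$ and $B'$ be the hidden states of the two decoys at the midpoint $\xi+\tau$. We seek $Y$, with two columns in $\Nc$, such that
\begin{subequations}\label{eq:Y}
\begin{align}
A^\top(Y-A')+(Y-A')^\top A&=\kappa(Y^\top Y-A'^\top A'),\label{eq:Ya}\\
B^\top(Y-B')+(Y-B')^\top B&=\kappa(Y^\top Y-B'^\top B').\label{eq:Yb}
\end{align}
\end{subequations}
Both are equations between symmetric $2\times2$ matrices. By the rank assumption, $Y\mapsto(A^\top Y,B^\top Y)$ is onto the pairs of $2\times2$ matrices. At $\kappa=0$, the system \eqref{eq:Y} is therefore affine in $Y$ with surjective linear part. The implicit function theorem gives solutions $Y$ for all small $\kappa>0$, bounded as $\kappa\to0$.

Equation \eqref{eq:Ya} says that $A-\kappa A'$ and $A-\kappa Y$ have the same Gram matrix. Both tend to $A$. Lemma~\ref{lem:gram}, applied in $\Nc$, gives $R_1\to I$ with $R_1(A-\kappa A')=A-\kappa Y$. In the same way, \eqref{eq:Yb} gives $R_2\to I$. Rearranging,
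\begin{equation}\label{eq:meet}
R_1A'+\frac{A-R_1A}{\kappa}=Y=R_2B'+\frac{B-R_2B}{\kappa}.
\end{equation}

Fix a small $\kappa$ and let $\eta=(\ln(1/\kappa)+2\pi\mathrm{i})/\tau$, so that $e^{\eta\tau}=1/\kappa$. Since $\eta$ is not real, there are $u_1,u_2\in\Nc+\mathrm{i}\Nc$ with
\[
\re[u_1\ \ \eta u_1]=A-R_1A,\quad \re[u_2\ \ {-\eta u_2}]=B-R_2B .
\]
Define
\[
\breve x(t)=\begin{cases}
R_1\hat x_1(t)+\re\big(u_1e^{\eta(t-\xi)}\big),&\xi\le t<\xi+\tau,\\[2pt]
R_2\hat x_2(t)+\re\big(u_2e^{-\eta(t-\zeta)}\big),&\xi+\tau\le t\le\zeta .
\end{cases}
\]
On the $i$th half, the first term is a free motion under $R_i\Lh_iR_i^\top$. The second term is produced by a ZDA signal for that matrix, because $Cu_i=0$. The $\Vc$-components of the position and velocity are nominal throughout. Their $\Nc$-components equal $A$ at $\xi$ and $B$ at $\zeta$. By \eqref{eq:meet}, they equal $Y$ on both sides of the midpoint. So the state is continuous and has the required end values.
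\end{IEEEproof}

\subsection{Assembling the Attack}
The vector $q$ and the matrices $T_r$ do not depend on the state. Write $X(t)=P_{\Nc}[x(t)\ v(t)]$ and $X_r(t)=P_{\Nc}T_r[x(t)\ v(t)]$. For fixed $t$, each is a linear function of $z(t_0)$ that is onto $\Nc\times\Nc$. Hence, for almost every $z(t_0)$, the following hold for all $k\in\mathbb{J}$ and all $r$:
\begin{itemize}
\item $X(\xi_k)$, $X_r(\zeta_k)$, $X_r(\xi_k')$ and $X(\zeta'_k)$ have rank two;
\item $(q^\top x(t_k),q^\top v(t_k))\ne(0,0)$.
\end{itemize}
Fix such a state. The pair $(q^\top x,q^\top v)$ solves a homogeneous linear system, so it is bounded away from zero on $[t_k,t_{k+1}]$. Choose $r$ so that the right side of \eqref{eq:large} is at least $\Gamma_k$ there.

For a rotation $R_0$ of $\Nc$, consider the Gram determinants of
\[
[X(\xi_k)\ \ R_0X_r(\zeta_k)]\quad\text{and}\quad[R_0X_r(\xi'_k)\ \ X(\zeta'_k)] .
\]
They are analytic functions on the connected group $SO(\Nc)$. Neither vanishes identically, because $\dim\Nc\ge4$ and rotations act transitively on planes. Both are therefore nonzero for some $R_0$ arbitrarily close to $I$.

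On $[\xi_k,\zeta_k]$, use Lemma~\ref{lem:hand} to pass from $(\Lc,x)$ to the decoy $(R_0U\Lc U^\top R_0^\top,R_0T_rx)$. Follow this decoy with $g=0$ until $\xi_k'$. On $[\xi'_k,\zeta'_k]$, use Lemma~\ref{lem:hand} to return to $(\Lc,x)$. The state is now nominal again, so the construction can be repeated for each $k\in\mathbb{J}$. This proves 1)--4).

Finally, each corrupted topology has the form $R\Lc R^\top$ or $RU\Lc U^\top R^\top$, where $R$ fixes $\one$ and can be taken arbitrarily close to $I$. If $\lambda_n>\lambda_2$, the bound in \eqref{eq:close} is strictly smaller than that in \eqref{eq:small}, so \eqref{eq:small} can be met. If $\lambda_n=\lambda_2$, then $\Lc=\lambda_2\Pi$ and all these matrices equal $\Lc$.

\section*{Appendix D: Proof of Theorem~\ref{thm:detect}}
Suppose that every topology is calibrated, and let $z(t_0)$ be exciting. By Lemma~\ref{lem:cal}, the eigenvalues are distinct and $c_j\neq0$ for $j\ge2$. So Lemma~\ref{lem:match} applies on each part of a pause between consecutive switching times or jumps of $\Lh$. Identity \eqref{eq:sum} holds for both eigenbases. Subtracting the two versions gives
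\[
\sum_{j=2}^n(s_j^2-1)c_jc_j^\top=0 .
\]
The outer products are independent, so $s_j^2=1$ for all $j$. By \eqref{eq:match}, its time derivative and Parseval's identity, $\|\Pi\breve x\|=\|\Pi x\|$ and $\|\Pi\breve v\|=\|\Pi v\|$. Together with $\one^\top\breve v=\one^\top v$, this is \eqref{eq:iso}. It extends to the whole pause by continuity. This proves statement 1), and sufficiency in statement 2).

For necessity, a topology with distinct eigenvalues that is not calibrated has a mask, by Lemma~\ref{lem:cal}. It is active in infinitely many dwell intervals. Theorem~\ref{thm:attack} with $\Gamma_k=k+1$ then shows that the defense is not secure.

\section*{Appendix E: Proof of Theorem~\ref{thm:design}}
A topology on $\nu$ vertices is calibrated exactly when $f\mapsto Cf(\Lc)C^\top$ is injective on the polynomials with $f(0)=0$ and $\deg f<\nu$. This map is polynomial in the weights, so one calibrated weighting proves the generic statement.

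We show by induction on $k$ that $\{o_1,\dots,o_k\}$ calibrates a generic weighting of the subgraph on $\mathbb{B}_1\cup\dots\cup\mathbb{B}_k$. For $k=1$, the condition is empty if $|\mathbb{B}_1|=1$. If $|\mathbb{B}_1|=2$, it says that the single weight is nonzero.

Let $k\ge2$, $s=|\mathbb{B}_k|\le k$ and $o=o_k$. Let the earlier blocks contain $\nu$ vertices, among them a neighbor $a$ of $o$. By the induction hypothesis and Lemma~\ref{lem:cyc}, the earlier blocks have a positive weighting $\Lc$ that is calibrated and has $a$ as a cyclic vertex. Choose a positive weighting $\Lc^0$ of the subgraph on $\mathbb{B}_k$ for which $o$ is cyclic. Let its eigenvalues be $0=\mu_1^0<\dots<\mu_s^0$, with orthonormal eigenvectors $p_l$. We apply Lemma~\ref{lem:link} with $\Lc'=\gamma\Lc^0$, so that $\mu_l=\gamma\mu_l^0$. We first choose $\gamma$ and then $\varepsilon$.

\emph{Choice of $\gamma$.} Let
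\[
\mathcal{W}=\operatorname{span}\{\phi_{o_1},\dots,\phi_{o_{k-1}},\chi\}.
\]
We claim that $\dim\mathcal{W}=k$. Each $\phi_i$ has degree less than $\nu=\deg\chi$, so it suffices to consider a relation $\sum_iu_i\phi_i=0$. Evaluating it at $\lambda_j$ gives $(u^\top q_j)\,q_j(a)\,\chi'(\lambda_j)=0$. Since $a$ is cyclic, $u^\top q_j=0$ for all $j$, and $u=0$. This proves the claim.

The members of $\mathcal{W}$ that vanish at zero form a space of dimension at least $k-1\ge s-1$. It contains monic polynomials $\psi_2,\dots,\psi_s$ of distinct degrees $d_2,\dots,d_s$. The determinant
\begin{equation}\label{eq:det}
\det\big[\psi_h(\gamma\mu_l^0)\big]_{h,l=2}^{s}
\end{equation}
is a polynomial in $\gamma$, in which $\gamma^{d_2+\dots+d_s}$ has coefficient $\det[(\mu_l^0)^{d_h}]$. This coefficient is nonzero. Otherwise a nonzero polynomial with at most $s-1$ terms would have $s-1$ distinct positive roots, contrary to Descartes' rule of signs. Fix $\gamma>0$ for which \eqref{eq:det} is nonzero. If $s=1$, any $\gamma$ will do.

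\emph{Choice of $\varepsilon$.} For $f$ with $f(0)=0$ and $\deg f<\nu+s$, let $\Psi_\varepsilon f$ be the list of the numbers
\[
[f(\Lc_\varepsilon)]_{ii'},\qquad
\varepsilon^{-1}[f(\Lc_\varepsilon)]_{io},\qquad
[f(\Lc_\varepsilon)]_{oo},
\]
for $i,i'\in\{o_1,\dots,o_{k-1}\}$. By Lemma~\ref{lem:link}, $\Psi_\varepsilon$ is polynomial in $\varepsilon$. We show that $\Psi_0$ is injective.

Let $\Psi_0f=0$. The first group of entries gives $\sum_{j\ge2}f(\lambda_j)c_jc_j^\top=0$ for the earlier blocks. By Lemma~\ref{lem:cal} and $f(0)=0$, the polynomial $f$ vanishes at all $\nu$ eigenvalues of $\Lc$. Hence $f=\chi w$ with $\deg w<s$. Put $\beta_l=w(\mu_l)p_l(o)^2$. By \eqref{eq:link}, the second group gives $\sum_l\beta_l\phi_i(\mu_l)=0$. The last entry gives $\sum_l\beta_l\chi(\mu_l)=0$. Thus
\[
\sum_{l=1}^s\beta_l\,\psi(\mu_l)=0\qquad\text{for all }\psi\in\mathcal{W}.
\]
Taking $\psi=\psi_2,\dots,\psi_s$ and using \eqref{eq:det} gives $\beta_2=\dots=\beta_s=0$. Taking $\psi=\phi_{o_1}$ then gives $\beta_1=0$, since $\phi_{o_1}(0)\ne0$. As $o$ is cyclic, every $p_l(o)$ is nonzero. So $w$ has $s$ distinct roots, and $f=0$.

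It follows that $\Psi_\varepsilon$ is injective for small $\varepsilon>0$. Then $\Lc_\varepsilon$ is calibrated, which completes the induction.

With probability one, all the topologies drawn by Algorithm~1 are therefore calibrated. They are connected and have weights below $1/n$, so $0<\lambda_2\le\lambda_n<1$. Lemma~\ref{lem:lyap} gives consensus, and \eqref{eq:iso} gives security.

\section*{Appendix F: Proof of Theorem~\ref{thm:main}}
\emph{Statement 1).} If $m<m^*(n)$, then $m(m+1)/2\le n-2$. Apply Theorem~\ref{thm:attack} with $\Gamma_k=k+1$.

\emph{Statement 2).} Cut the Hamiltonian path into consecutive blocks of sizes $2,2,3,4,\dots$, the last of which may be shorter. The first $m$ sizes sum to $1+m(m+1)/2$, so there are $m^*(n)$ blocks. The partition is admissible, and Theorem~\ref{thm:design} applies.

\emph{Statement 3).} Root the spanning tree, and put $r=\lceil\sqrt{n/\Delta}\,\rceil\le2\sqrt{n/\Delta}$ and $s=\Delta r$. While at least $r$ vertices remain, take a deepest vertex whose subtree has at least $r$ vertices, and remove that subtree. It has at most $1+\Delta(r-1)\le s$ vertices. Any final remainder is one more piece. This gives at most $n/r+1$ connected pieces, each of size at most $s$. In the reverse order of removal, every initial union of pieces is connected.

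In this order, split the first pieces into single vertices, keeping the initial unions connected. Stop after the piece that brings the number of single vertices to at least $s$, or when no piece is left. This creates at most $2s-1$ single vertices. Every remaining piece has position greater than $s$, so the partition is admissible. It has at most $2s+n/r\le5\sqrt{\Delta n}$ blocks, and Theorem~\ref{thm:design} applies.

Now consider a star with center $o$, and let $m<(n-2)/2$. Suppose first that the leaf weights $a_i$ are distinct. An eigenpair $(\lambda,q)$ satisfies $(a_i-\lambda)q(i)=a_iq(o)$ at every leaf $i$. Eliminating $\lambda$ between two leaves $i\ne l$ gives
\[
(a_i-a_l)\,q(i)q(l)=a_i\,q(o)q(l)-a_l\,q(o)q(i).
\]
Hence the vectors $(q_j(i)q_j(l))_{j=2}^n$, for $i,l\in\mathbb{M}$, lie in the span of those formed from $q(o)^2$, $q(o)q(i)$ and $q(i)^2$, with $i$ a monitored leaf. This span has dimension at most $2m+1<n-1$. A nonzero vector $h$ orthogonal to it gives the mask $\sum_{j\ge2}h_jq_jq_j^\top$.

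Arbitrary nonnegative leaf weights are limits of distinct ones. The corresponding masks, normalized to norm one, have a subsequence that converges to a mask. So every weighting of the star has a mask. Finally, $n-m\ge(n+3)/2\ge5$, and Theorem~\ref{thm:attack} shows that the defense is not secure.

\emph{Statement 4).} If $m<m^*(n)$, then $2m(m+1)<4n$, and Corollary~\ref{cor:pos} gives an attack with positive weights. For $m=m^*(n)$, use the partition from Statement~2). The weights in $(a,(1+1/(4n))a)$, with $a=1/(2n)$, form an open set. By Theorem~\ref{thm:design}, this set contains calibrated weightings. They have $\lambda_n<1$, so Lemma~\ref{lem:lyap} and \eqref{eq:iso} give security.

\end{document}
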